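# Diversity of Generic Euclidean Domains in Every Dimension

Claude

*Autonomous unpublished manuscript*

> **Abstract:** A $d$-Euclidean domain consists of all votes that can be cast once $m$ candidates are placed in $\mathbb R^d$. We ask how its diversity, measured by $k$-Kemeny scores, depends on this placement. We give three results. (1) For every $d<m$, every generic placement, and every $k$ up to $2^{-53d}$ times the size of the domain, the score per vote is $\Theta(m^2k^{-1/d})$, with absolute constants. No $d$-Euclidean election exceeds this order. (2) If $d\ge2$ and the candidates are drawn independently from a bounded density with bounded support, then, as first $m$ and then $k$ grow, the score per vote is between $0.3$ and $0.5$ times $\binom m2k^{-1/d}$. (3) Votes from a generic domain can be sampled exactly uniformly, in time polynomial in both $m$ and $d$.

## 1 Introduction

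In a *Euclidean election*, candidates and voters are points in $\mathbb R^d$, and each voter ranks the candidates by distance. Once the candidates are placed, the rankings that can arise form a *Euclidean domain*. Faliszewski, Sornat, Szufa, and Wąs [2025] measured the diversity of such domains by $k$-Kemeny scores, which say how well the votes can be summarized by $k$ rankings. In their experiments, the candidates were drawn from a cube. Diversity grew with the dimension, and the whole domain was more diverse than elections whose voters also came from the cube. They therefore recommended drawing votes uniformly from the domain.

Their diversity ranking has one entry per dimension, although different placements give different domains. On a line this is harmless, because every generic placement gives a path of $\binom m2+1$ votes. In higher dimensions the domains need not be isometric, so we ask:

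*Does the diversity of a Euclidean domain depend on where the candidates stand?*

There are three reasons to want an answer:

1. If the dependence were strong, the observed ranking would describe the cube rather than the dimension.
2. Uniform sampling does not always maximize diversity [Faliszewski et al., 2025], so one should know how much it can lose.
3. Counting votes does not settle the matter. Generic domains with the same $m$ and $d$ have the same size, but cells of a hyperplane arrangement can have very different numbers of close neighbors. A few well-connected votes might summarize most of the domain.

### 1.1 Our Contributions

First, we show that for generic placements and $k$ up to a $2^{-53d}$ fraction of the domain's size, the placement matters only up to a constant factor. This factor is independent of $m$, $k$, and $d$. In this range, uniform sampling is also within a constant factor of the most diverse $d$-Euclidean election (Theorem 3.1 and Corollary 3.2). The key step is a new moment bound for cells of hyperplane arrangements.

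Second, we show how to sample uniformly from a generic domain without listing it, using an explicit bijection between its votes and the permutations with at least $m-d$ cycles (Theorem 4.1).

Third, we study candidates drawn from a bounded density with bounded support, for $d\ge2$, large $k$, and still larger $m$. We determine the leading constant within a factor of $\pi/2$, both for the domain and for every density of voters (Theorem 5.1). For candidates from a high-dimensional cube, drawing voters from the same cube gives a constant at least 23% below that of the domain (Theorem 5.2).

Full proofs are in the appendix.

### 1.2 Related Work

The $k$-Kemeny approach to diversity is due to Faliszewski et al. [2023]. The closest work is that of Faliszewski et al. [2025], whose findings on Euclidean diversity are experimental. Faliszewski et al. [2026] study outer diversity, which instead measures the distance from an arbitrary ranking to the domain. For $d=m-1$, a generic domain contains all rankings, and its scores correspond to the rate-distortion function studied by Wang et al. [2015]. We know of no earlier tight bounds for intermediate dimensions.

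Our universal upper bound follows directly from the packing theorem of Haussler [1995], so the contribution is the matching lower bound. For $n$ hyperplanes in fixed dimension $d$, Aronov et al. [1994] bounded the sum of squared cell complexities by $O(n^d\log^{\lfloor d/2\rfloor-1}n)$, using the deletion argument of Edelsbrunner et al. [1993]. We adapt this argument to the exponent $3/2$, which removes the logarithms and gives a singly exponential dependence on $d$. We need both features. We then apply the sampling method of Clarkson and Shor [1989].

Good and Tideman [1977] counted the votes in a generic domain, and Zaslavsky [2002] explained their formula through the partition lattice. Lofano and Paolini [2021] and Kabluchko [2023] count cells by projecting a point onto them. Our bijection combines that idea with the cycle lemma of Spitzer [1956].

The asymptotic analysis follows classical quantization theory [Graf and Luschgy, 2000]. The link between random hyperplanes and volume products of zonoids comes from stochastic geometry [Schneider, 1982; Reisner, 1986]. Bodini [2026] represents a uniform cell by an intersection of bisectors, as we do, in order to analyze active ranking.

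## 2 Preliminaries

Let $C$ be a set of $m$ candidates, let $N=\binom m2$, and let $1\le d<m$. For rankings $u$ and $v$, $\mathrm{swap}(u,v)$ is the number of pairs that they order differently. We write $\omega_d$ for the volume of the Euclidean unit ball in $\mathbb R^d$.

### 2.1 Elections

A *culture* is a probability distribution over rankings of $C$. We identify an election with the distribution of its votes. We identify a domain with the uniform distribution on it, known as *impartial culture* over that domain.

**$k$-Kemeny Scores.** The *relative $k$-Kemeny score* of a culture $\mu$ is
$$K_\mu(k)=\frac1N\min_{r_1,\dots,r_k}\ \mathbb E_{v\sim\mu}\min_{i\le k}\mathrm{swap}(v,r_i).$$
The *centers* $r_i$ are arbitrary rankings, not necessarily from the domain. For an election, this is the usual score divided by $N$ and by the number of voters.

### 2.2 Euclidean Domains

An *embedding* assigns distinct points $x_c\in\mathbb R^d$ to the candidates. The *bisector* of two candidates is the hyperplane of points equidistant from them. A point $y$ on no bisector casts the vote $v_y$, which lists the candidates by increasing distance from $y$. These votes form the domain $\mathcal D$. Note that $\mathrm{swap}(v_y,v_z)$ is the number of bisectors that separate $y$ from $z$.

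**Generic Embeddings.** For a partition $P$ of $C$ into $m-j$ blocks, let $F_P$ be the set of points $y$ for which $|y-x_c|$ is constant on each block. The embedding and its domain are *generic* if $F_P$ always has dimension $d-j$ for $j\le d$ and is empty for $j>d$. Independent points drawn from a density are almost surely generic.

**Sizes of the Domains.** A generic domain has as many votes as there are permutations of $C$ with at least $m-d$ cycles [Good and Tideman, 1977]. We will use the estimates
$$\Big(\frac{N}{ed}\Big)^d\le|\mathcal D|\le\Big(\frac{eN}{d}\Big)^d.\tag{1}$$
The upper bound holds for the cells of any $N$ hyperplanes. For the lower bound, the number of permutations with exactly $m-d$ cycles is the $d$-th elementary symmetric polynomial of $1,\dots,m-1$. By the AM–GM inequality, it is at least $\binom{m-1}{d}((m-1)!)^{d/(m-1)}\ge((m-1)^2/(ed))^d$.

## 3 Diversity for All Generic Embeddings

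The following is our main result. We have not optimized its constants.

**Theorem 3.1.** *Let $1\le d<m$ and $k\ge1$.*

*(a) Every culture $\mu$ over a $d$-Euclidean domain satisfies $K_\mu(k)\le30\,k^{-1/d}$.*

*(b) Every generic $d$-Euclidean domain $\mathcal D$ satisfies $K_{\mathcal D}(k)\ge2^{-52}k^{-1/d}-\dfrac{d}{4N}$.*

Some correction term is necessary, because $K_{\mathcal D}(|\mathcal D|)=0$. By (1), ours is at most half of the main term when $k\le2^{-53d}|\mathcal D|$.

**Corollary 3.2.** *If $\mathcal D$ is generic and $k\le2^{-53d}|\mathcal D|$, then $2^{-53}\le k^{1/d}K_{\mathcal D}(k)\le30$. For such $k$, no $d$-Euclidean election, on any embedding, has a relative score larger than that of $\mathcal D$ by more than an absolute constant factor.*

The obstacle to part (b) is that one cell among $n$ hyperplanes can have on the order of $n^{\lfloor d/2\rfloor}$ vertices. Treating each center as such a worst case gives only $k^{-1/\lceil d/2\rceil}$. We show instead that large cells are rare.

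An arrangement of great hyperspheres (called hyperplanes below) on the sphere $S^d$ is *simple* if it has at least $d+1$ members and no $d+1$ of them share a point. Its closed cells are simple spherical polytopes. Let $f_0(c)$ be the number of vertices of a cell $c$.

**Lemma 3.3.** *Every simple arrangement of $n$ hyperplanes on $S^d$ satisfies*
$$\sum_{\text{cells }c}f_0(c)^{3/2}\le2^{16d}\binom nd.$$

*Proof sketch.* The vertices of a cell are controlled by its faces of codimension $h=\lfloor d/2\rfloor$. Deleting one hyperplane at a time lets us lower the dimension for as long as it exceeds $3h/2$. So we reach dimension at most $3d/4$ at the cost of a factor $2^{O(d)}$. We then choose $h$ anew and repeat. The exponents form a geometric series. ∎

## 4 Sampling from Generic Domains

Listing the domain takes time exponential in $d$. To avoid this, fix a point $o$ and let $y_P$ be its orthogonal projection onto $F_P$. We call $o$ *admissible* if, for every nonempty $F_P$, candidates from different blocks of $P$ are at different distances from $y_P$. For a generic embedding, this excludes only points on finitely many hyperplanes.

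Take a permutation of $C$ with at least $m-d$ cycles, and let $P$ be its partition into cycles. We form a ranking as follows:

1. Compute $y_P$ and the unique weights $w_c$ that sum to zero on each block and satisfy $y_P-o=\sum_cw_cx_c$.
2. Order the blocks by increasing distance from $y_P$.
3. List each block along its cycle, starting at the unique place that makes all partial sums of the weights nonnegative.

**Theorem 4.1.** *For a generic embedding and an admissible $o$, this procedure is a bijection from the permutations with at least $m-d$ cycles to $\mathcal D$. A uniformly random integer from $\{1,\dots,|\mathcal D|\}$ can be turned into a uniformly random vote with $O(md+m\log m+d^3)$ arithmetic operations. For rational generic embeddings, this can be done in polynomial bit complexity, without being given $o$.*

## 5 Diversity for Random Embeddings

In this section $d\ge2$, and the candidates $x_1,x_2,\dots$ are drawn independently from a bounded density $\rho$ with bounded support. Let $\mathcal D_m$ be the domain of the first $m$ of them. For a probability density $g$, let $\mu_m(g)$ be the culture of a voter whose point is drawn from $g$. For a sequence of cultures $\mu_m$, set
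$$Q^-=\liminf_{k\to\infty}\liminf_{m\to\infty}k^{1/d}K_{\mu_m}(k),\qquad Q^+=\limsup_{k\to\infty}\limsup_{m\to\infty}k^{1/d}K_{\mu_m}(k).$$

### 5.1 Diversity of the Domains

Draw $d$ independent pairs of candidates, and let $f$ be the density of the common point of their bisectors. Define
$$L_d=\frac{d}{d+1}\cdot\frac{2}{(d!\,\omega_d^2)^{1/d}},\qquad U_d=\frac{\Gamma(1+1/d)}2,\qquad A(g)=\Big(\int g^{\frac d{d+1}}f^{\frac1{d+1}}\Big)^{\frac{d+1}d}.$$

**Theorem 5.1.** *Under the assumptions of this section, the following statements hold almost surely.*

*(a) For each fixed density $g$, the cultures $\mu_m(g)$ satisfy $L_dA(g)\le Q^-\le Q^+\le U_dA(g)$.*

*(b) The domains $\mathcal D_m$ satisfy $0.3<L_d\le Q^-\le Q^+\le U_d<0.5$.*

| $d$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $L_d$ | 0.3001 | 0.3177 | 0.3254 | $1/\pi$ |
| $U_d$ | 0.4431 | 0.4465 | 0.4532 | $1/2$ |

*Proof sketch.* Locally, swap distance is a norm whose unit ball is polar to a zonoid. The density of votes is proportional to the volume of that same zonoid. So the share of votes in a small ball is a volume product, which the inequalities of Reisner and Blaschke–Santaló bound independently of $\rho$. ∎

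By Hölder's inequality, $A(g)\le1$, with equality only for $g=f$. Also, $U_d/L_d<\pi/2$. Hence, in this limit, no density of voters beats impartial culture by more than a factor of $\pi/2$.

### 5.2 Diversity of the Box Models

In the *$r$-Box model*, $\rho$ is uniform on $[-1,1]^d$ and $g$ is uniform on $[-r,r]^d$.

**Theorem 5.2.** *For every fixed $r>0$, the $r$-Box model almost surely satisfies*
$$\limsup_{d\to\infty}Q^+\le\frac1\pi\sqrt{\frac{30r^2}{\pi e\,(5r^2+1)}}.$$

The square root is below $0.77$ for $r=1$ and below $0.84$ for every $r$. Since $L_d\to1/\pi$, each fixed box has a strictly smaller leading constant than impartial culture in all sufficiently high dimensions. This is an asymptotic counterpart of the gap observed by Faliszewski et al. [2025].

## 6 Conclusions

Unless $k$ is within a factor $2^{O(d)}$ of the domain's size, the dimension determines the relative $k$-Kemeny score of a generic Euclidean domain up to an absolute constant. In that range impartial culture is within a constant factor of the most diverse choice, and it can be sampled efficiently.

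Our diversity bounds are not numerically informative for small elections, such as those with eight candidates. We leave open whether constants close to those of Theorem 5.1 hold for all generic embeddings.

## A Missing Proofs

Haussler [1995] proved the following for every set system of VC-dimension at most $d$ and every probability measure. A subfamily whose pairwise symmetric differences have measure above $\varepsilon\in(0,1]$ has at most $e(d+1)(2e/\varepsilon)^d$ members. We use this in the form below.

**Proposition A.1.** *Consider a random hyperplane in $\mathbb R^d$ and a set $Y$ of points, each lying on it with probability zero. For every $k$, there are at most $k$ points of $Y$ such that each $y\in Y$ is separated from one of them with probability at most $30k^{-1/d}$.*

*Proof.* Orient the hyperplanes, and represent $y$ by the set of those that have $y$ on their positive side. This system has VC-dimension at most $d$, because $d+1$ affine functions on $\mathbb R^d$ cannot realize all patterns of positivity. Let $\varepsilon=4e^2k^{-1/d}<30k^{-1/d}$. We may assume $\varepsilon\le1$. As $e(d+1)\le(2e)^d$, a maximal $\varepsilon$-separated subset of $Y$ has at most $k$ points. By maximality, it is the required set. ∎

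### A.1 Proof of Lemma 3.3

We use induction on $d$. For $d=1$, the sum is $2n\cdot2^{3/2}$. For $d\ge2$, fix
$$h=\lfloor d/2\rfloor,\qquad q=3h/2,\qquad d_0=\lfloor q\rfloor,$$
so that $1\le h\le d_0\le3d/4$.

Let $\mathcal A$ be a simple arrangement of $n$ hyperplanes on $S^j$, where $d_0\le j\le d$. Let $a(c)$ be the number of faces of codimension $h$ of a cell $c$, and put $\Phi(\mathcal A)=\sum_ca(c)^{3/2}$. Let $M_j$ be the supremum of $\Phi(\mathcal A)/\binom nj$ over all such $n$ and $\mathcal A$.

**Step 1: Deleting a hyperplane.** Suppose that $j>d_0$ and $n\ge j+2$. For $H\in\mathcal A$, let $a_H(c)$ count the faces of $c$ of codimension $h$ that are not contained in $H$. Each face of codimension $h$ lies in exactly $h$ hyperplanes, so $\sum_H(a(c)-a_H(c))=h\,a(c)$. The inequality $(1-t)^{3/2}\ge1-\frac32t$ then gives
$$\sum_{H}a_H(c)^{3/2}\ge(n-q)\,a(c)^{3/2}.\tag{2}$$

Fix $H$. Let $\mathcal A\setminus H$ be the arrangement without $H$, and let $\mathcal A^H$ be the arrangement induced on $H\cong S^{j-1}$. Both are simple and have $n-1$ members.

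Consider a cell $b$ of $\mathcal A\setminus H$. None of its vertices lies on $H$, so each of its faces either misses $H$ or is cut in two. If $b$ misses $H$, then it is a cell of $\mathcal A$ with $a_H(b)=a(b)$. Otherwise $b$ splits into two cells $c'$ and $c''$, and $b\cap H$ is a cell of $\mathcal A^H$. The cut faces of $b$ of codimension $h$ correspond to the faces of $b\cap H$ of codimension $h$ within $H$. Thus
$$a_H(c')+a_H(c'')=a(b)+a(b\cap H),\qquad a_H(c'),\,a_H(c'')\le a(b).$$
By convexity,
$$a_H(c')^{3/2}+a_H(c'')^{3/2}\le a(b)^{3/2}+a(b\cap H)^{3/2}.$$
Summing over $b$ and $H$ and using (2), we obtain
$$(n-q)\,\Phi(\mathcal A)\le\sum_H\big(\Phi(\mathcal A\setminus H)+\Phi(\mathcal A^H)\big).\tag{3}$$

**Step 2: Lowering the dimension.** Let $j>d_0$, so that $j>q$. We claim that
$$M_j\le M:=\max\Big\{2^{5j/2},\ \frac j{j-q}M_{j-1}\Big\}.\tag{4}$$
We prove $\Phi(\mathcal A)\le M\binom nj$ by induction on $n$. If $n=j+1$, then there are $2^{j+1}$ cells, each a simplex with $a(c)=\binom{j+1}h\le2^j$, and the bound holds. For larger $n$, the right-hand side of (3) is at most
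$$nM\binom{n-1}j+nM_{j-1}\binom{n-1}{j-1}=\binom nj\big((n-j)M+jM_{j-1}\big)\le\binom nj(n-q)M.$$
This proves (4).

**Step 3: Returning to vertices.** In dimension $d_0$, every face of a cell contains a vertex, and every vertex lies in at most $2^{d_0}$ faces of that cell. So $a(c)\le2^{d_0}f_0(c)$, and the induction hypothesis gives
$$M_{d_0}\le2^{17.5d_0}\le2^{13.125d}.$$
Since $q$ is a multiple of $1/2$, we have $j-q\ge(j-d_0)/2$ for $j>d_0$. Hence
$$\prod_{j=d_0+1}^d\frac j{j-q}\le2^{d-d_0}\binom d{d_0}\le4^d,$$
and iterating (4) yields $M_d\le2^{15.125d}$.

Finally, in dimension $d$ we have $f_0(c)\le2a(c)$, by an argument of Seidel [1995]. View $c$ as a simple Euclidean polytope and take a generic height function. At each vertex, at least $\lceil d/2\rceil$ edges go up or at least $\lceil d/2\rceil$ go down. So each vertex is the lowest or the highest point of some face of dimension $\lceil d/2\rceil=d-h$.

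Therefore $\sum_cf_0(c)^{3/2}\le2^{15.125d+1.5}\binom nd\le2^{16d}\binom nd$, as $d\ge2$. ∎

### A.2 Proof of Theorem 3.1

Part (a) is Proposition A.1, applied to a uniformly random bisector.

For part (b), let $R=2^{-50}Nk^{-1/d}$. We must show that $NK_{\mathcal D}(k)\ge(R-d)/4$, so we may assume $R\ge d$. In particular, $N\ge d+1$. Let $s=\lfloor R-d\rfloor$.

**Step 1: Passing to a simple arrangement.** Choose one voter point for each vote in $\mathcal D$, and project $\mathbb R^d$ centrally onto an open hemisphere of $S^d$. Perturb the $N$ bisectors into a simple arrangement $\mathcal A$, so slightly that no chosen point changes sides. Distinct votes now correspond to distinct cells of $\mathcal A$, and their swap distance is the number of hyperplanes between these cells.

**Step 2: Counting votes near the centers.** Mark at most $k$ votes from $\mathcal D$, together with their points. Let $X$ be the number of votes within swap distance $s$ of a marked one. We show that $X\le|\mathcal D|/2$.

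Call a vertex of $\mathcal A$ *near* if at most $s$ hyperplanes strictly separate it from some marked point. Let $W$ be the number of near vertices. The cell of each vote counted by $X$ has a near vertex, and each vertex belongs to $2^d$ cells. So $X\le2^dW$.

Keep each hyperplane independently with probability $p=d/(s+d)$, and let $n$ be the number kept. Let $Z$ be the number of vertices of the new arrangement that belong to a cell with a marked point. A near vertex is counted by $Z$ if its $d$ hyperplanes are kept and its at most $s$ separating hyperplanes are dropped. Hence
$$\mathbb EZ\ge Wp^d(1-p)^s\ge Wp^de^{-d}.$$

On the other hand, Hölder's inequality and Lemma 3.3 give
$$Z\le k^{1/3}\Big(2^{16d}\binom nd\Big)^{2/3}.$$
This also holds for $n<d$, where $Z=0$, and for $n=d$, where $Z\le2$. Since $\mathbb E\binom nd=p^d\binom Nd$, Jensen's inequality yields
$$X\le(2e/p)^d\,k^{1/3}\Big(2^{16d}p^d\binom Nd\Big)^{2/3}.$$
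We cube this and apply (1), $\binom Nd\le(eN/d)^d$, and $e^8<2^{12}$:
$$\Big(\frac X{|\mathcal D|}\Big)^3\le k\Big(\frac{2^{35}e^8(s+d)}N\Big)^d\le k\Big(\frac{2^{47}R}N\Big)^d=8^{-d}.$$
Thus $X\le|\mathcal D|/2$.

**Step 3: Arbitrary centers.** Take any $k$ rankings as centers. For each center that is within distance $s/2$ of some vote, mark one such vote. Every vote within $s/2$ of a center is then within $s$ of a marked vote. By Step 2, at least half of the votes are farther than $s/2$ from all centers. Distances are integers, so theirs are at least $(s+1)/2\ge(R-d)/2$. The average distance is therefore at least $(R-d)/4$. ∎

### A.3 Proof of Theorem 4.1

**The procedure is well defined.** Let $P$ have $m-j$ blocks, where $j\le d$. The differences $x_a-x_b$ within blocks span the normal space of $F_P$, which has dimension $j$. The weight vectors that sum to zero on each block also form a space of dimension $j$. So the weights in the first step exist and are unique.

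No nonempty proper subset of a block has total weight zero. Otherwise, splitting this subset off would give a finer partition $P'$ with $y_P\in F_{P'}$ and $y_P-o\perp F_{P'}$. Then $y_{P'}=y_P$, contradicting admissibility. So the partial sums along a cycle are distinct, and the only valid start is immediately after their minimum.

Call a pair $(P,v)$ *good* if $F_P\neq\emptyset$, the ranking $v$ lists the blocks of $P$ by increasing distance from $y_P$, and all partial sums of the weights along $v$ are nonnegative. A permutation is a partition with a cyclic order on each block. Hence the procedure is a bijection from our permutations to good pairs.

**Good pairs correspond to votes.** For a ranking $v\colon c_1\succ\dots\succ c_m$, define
$$\ell_i(y)=\tfrac12\big(|y-x_{c_{i+1}}|^2-|y-x_{c_i}|^2\big),\qquad\Delta_v=\{y:\ell_i(y)\ge0\text{ for all }i<m\}.$$
Each $\ell_i$ is affine, with gradient $x_{c_i}-x_{c_{i+1}}$. By the Karush–Kuhn–Tucker conditions, $y\in\Delta_v$ is the unique point of $\Delta_v$ nearest to $o$ exactly if
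$$y-o=\sum_{i<m}\lambda_i(x_{c_i}-x_{c_{i+1}})\tag{5}$$
for some $\lambda_i\ge0$ that vanish whenever $\ell_i(y)>0$. With $\lambda_0=\lambda_m=0$ and $w_{c_i}=\lambda_i-\lambda_{i-1}$, the right-hand side is $\sum_cw_cx_c$, and the $\lambda_i$ are the partial sums of these weights.

If $(P,v)$ is good, then $y_P$ satisfies (5). So $v$ determines $y_P$, and by admissibility it determines $P$. Moreover, the constraints that are tight at $y_P$ have linearly independent gradients. A small move thus makes all constraints strict, which shows that $v\in\mathcal D$.

Conversely, let $v\in\mathcal D$ and let $y$ be the point of $\Delta_v$ nearest to $o$. Let $P$ group the candidates by their distance from $y$. Then (5) shows that $y=y_P$ and that $(P,v)$ is good. So every vote occurs in exactly one good pair, and no other ranking occurs in any.

**Running time.** Let $T(m,d)$ count the permutations of $m$ elements with at least $m-d$ cycles. The last element is either a fixed point or is inserted after another element, so
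$$T(m,d)=T(m-1,d)+(m-1)\,T(m-1,d-1).$$
This recurrence turns an integer into a permutation with $O(md)$ operations. We then solve a linear system of order at most $d$, compute $m$ squared distances, and sort them.

For rational input, take $o=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$, which is admissible for all small enough $\varepsilon>0$. Each comparison asks for the sign of an affine function of $o$, whose rational coefficients can be computed in polynomial time. This is the sign of the first nonzero coefficient. ∎

### A.4 Proof of Theorem 5.1

**Step 1: The limiting distance.** For independent $a,b\sim\rho$, write their bisector as $\{y:\langle\theta,y\rangle=t\}$, where $\theta=(a-b)/|a-b|$. Let $\sigma_{\theta,t}$ be the reflection in it. Passing to the midpoint of $a$ and $b$, and to polar coordinates for $(a-b)/2$, shows that $(\theta,t)$ has density
$$\psi(\theta,t)=2^d\int\rho(a)\,\rho(\sigma_{\theta,t}a)\,(\langle\theta,a\rangle-t)_+^{d-1}\,da.$$
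This function has compact support. It is continuous, because $\rho\circ\sigma_{\theta,t}$ varies continuously in $L^2$.

Let $\delta(y,z)$ be the probability that this bisector separates $y$ from $z$, and put
$$\|u\|_y=\int_{S^{d-1}}|\langle\theta,u\rangle|\,\psi(\theta,\langle\theta,y\rangle)\,d\theta.$$
This is a norm for every $y$. Indeed, for $\rho$-almost every $a$, the density $\rho$ is positive on a subset of positive measure of the sphere through $a$ centered at $y$. Reflections of $a$ in hyperplanes through $y$ parametrize this sphere smoothly. So $\psi(\theta,\langle\theta,y\rangle)>0$ for some $\theta$, and hence on an open set of directions.

By uniform continuity of $\psi$,
$$\delta(z,z')=(1+o(1))\,\|z-z'\|_y\quad\text{as }z,z'\to y,\tag{6}$$
uniformly for $y$ in a compact set. Also, $\delta(y,z)$ does not decrease as $z$ moves away from $y$ along a ray. So, for $y$ in a compact set, $\delta(y,z)\to0$ forces $|y-z|\to0$ uniformly. Since $\psi$ is bounded, $\delta(y,z)=O(|y-z|)$ everywhere.

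Let $\delta_m(y,z)$ be the fraction of the bisectors of $x_1,\dots,x_m$ that separate $y$ from $z$. These are U-statistics whose kernels form a VC class, being indicators of semialgebraic sets of bounded complexity. The uniform strong law for such classes [Nolan and Pollard, 1987] gives, almost surely,
$$\varepsilon_m:=\sup_{y,z}|\delta_m(y,z)-\delta(y,z)|\to0.\tag{7}$$

**Step 2: The volume product.** The norm $\|\cdot\|_y$ is the support function of a zonoid $Z_y$, and its unit ball $B_y$ is the polar of $Z_y$. A change of variables and the volume formula for zonoids [Schneider, 2014] give
$$f(y)=\int|\det(\theta_1,\dots,\theta_d)|\prod_{i=1}^d\psi(\theta_i,\langle\theta_i,y\rangle)\,d\theta_i=\frac{d!}{2^d}\,\mathrm{vol}\,Z_y.$$
In particular, $f$ is continuous and positive. Every full-dimensional centered zonoid $Z$ satisfies $4^d/d!\le\mathrm{vol}\,Z\cdot\mathrm{vol}\,Z^\circ\le\omega_d^2$. The lower bound is due to Reisner [1986], and the upper bound is the Blaschke–Santaló inequality. Hence
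$$2^d\le f(y)\,\mathrm{vol}\,B_y\le\beta:=d!\,\omega_d^2/2^d.\tag{8}$$
Below, we write $I=\int g^{d/(d+1)}f^{1/(d+1)}$, so that $A(g)=I^{1+1/d}$.

**Step 3: The lower bound in (a).** By Lusin's theorem, there is a compact set $\Omega$ on which $g$ is continuous and positive, and whose contribution $I_\Omega$ to $I$ is arbitrarily close to $I$. Put
$$\tau=\Big(\frac{I_\Omega}{k\beta}\Big)^{1/d},\qquad s(y)=\tau\Big(\frac{f(y)}{g(y)}\Big)^{1/(d+1)}.$$
For arbitrary centers $r_1,\dots,r_k$, let $\varphi_i(y)=\mathrm{swap}(v_y,r_i)/N+\varepsilon_m/2$. We ignore the null set of points on bisectors. The triangle inequality gives $\varphi_i(y)+\varphi_i(z)\ge\delta(y,z)$. Moreover,
$$\int g\min_i\varphi_i\ \ge\ \int_\Omega gs-\sum_{i=1}^k\int_\Omega g\,(s-\varphi_i)_+,\tag{9}$$
and the first integral on the right equals $\tau I_\Omega$.

Let $S_i=\{y\in\Omega:\varphi_i(y)<s(y)\}$, and pick $y_0\in S_i$ if this set is nonempty. Its $\delta$-diameter is $O(\tau)$, so its Euclidean diameter tends to zero as $k\to\infty$. This convergence and the error terms below are uniform in $m$ and in the centers.

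By (6), the set $\{y\in S_i:\varphi_i(y)\le t\}$ has diameter at most $(2+o(1))t$ in the norm $\|\cdot\|_{y_0}$. In any norm, a ball has the largest volume among sets of a given diameter, by the Brunn–Minkowski inequality. So, by (8), our set has volume at most $(1+o(1))\beta t^d/f(y_0)$. On $S_i$, both $g$ and $s$ are constant up to a factor $1+o(1)$. Integrating over $t$ gives
$$\int_\Omega g\,(s-\varphi_i)_+\le(1+o(1))\frac{g(y_0)}{f(y_0)}\cdot\frac{\beta\,s(y_0)^{d+1}}{d+1}=(1+o(1))\frac{\beta\tau^{d+1}}{d+1}.$$
Thus the right-hand side of (9) is at least
$$(1-o(1))\frac d{d+1}\,\tau I_\Omega=(1-o(1))\,L_d\,I_\Omega^{1+1/d}\,k^{-1/d}.$$
Letting $m\to\infty$, then $k\to\infty$, and then $I_\Omega\to I$ proves that $Q^-\ge L_dA(g)$.

**Step 4: The upper bound in (a).** By (7), it suffices to find $k$ points with small average $\delta$-distance from a voter, and to use their votes as centers.

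Let $h$ be a probability density, and let $H_y(s)$ be its mass on $\{z:\delta(y,z)\le s\}$. For $n$ independent points $z_i\sim h$,
$$\mathbb E\min_i\delta(y,z_i)=\int_0^1(1-H_y(s))^n\,ds.$$
At almost every $y$, (6) and Lebesgue's differentiation theorem give $H_y(s)/s^d\to h(y)\,\mathrm{vol}\,B_y$ as $s\to0$. Suppose that, for some $c>0$, we have $H_y(s)\ge cs^d$ for all $s\le1$ and all $y$ in a set $\Omega$. Then dominated convergence shows that
$$n^{1/d}\,\mathbb E\min_i\delta(y,z_i)\to\Gamma(1+1/d)\,\big(h(y)\,\mathrm{vol}\,B_y\big)^{-1/d}\tag{10}$$
for almost every $y\in\Omega$, and the left-hand side is uniformly bounded on $\Omega$.

Fix $\eta\in(0,1)$ and a closed ball $\Omega$ of $g$-mass at least $1-\eta$. Choose $\lceil\eta k\rceil$ points by Proposition A.1. With these points, the voters outside $\Omega$ contribute at most $30\eta^{1-1/d}k^{-1/d}$. Draw the other $n=k-\lceil\eta k\rceil$ points from
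$$h=(1-\eta)\,g^{d/(d+1)}f^{1/(d+1)}/I+\eta f.$$
The condition for (10) holds, because $h\ge\eta f$ and $\delta(y,z)=O(|y-z|)$. By (8), the limit in (10) is at most $U_d(f(y)/h(y))^{1/d}$. Also, $\int g\,(f/h)^{1/d}\le(1-\eta)^{-1/d}A(g)$. Some choice of the points does at least as well as the expectation, so
$$Q^+\le(1-\eta)^{-2/d}\,U_dA(g)+30\eta^{1-1/d}.$$
As $d\ge2$, letting $\eta\to0$ completes the proof of (a).

**Step 5: Impartial culture.** Generate a uniform vote from $\mathcal D_m$ by Theorem 4.1. There are $\Theta(m^{2d})$ products of $d$ disjoint transpositions. Every other permutation with at least $m-d$ cycles moves fewer than $2d$ candidates, so there are $O(m^{2d-1})$ of those. With probability $1-O(1/m)$, the point $y_P$ is therefore the intersection of the bisectors of $d$ uniformly chosen disjoint pairs.

This point lies in the closed cell of the generated vote. Move it by at most $1/m$ to a point $Y_m$ inside that cell. By the strong law for U-statistics, for almost every sequence of candidates the law of $Y_m$ converges weakly to $f$. We can thus couple $Y_m$ with $Y\sim f$ so that $\mathbb E\,\delta(Y_m,Y)\to0$. By (7),
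$$|K_{\mathcal D_m}(k)-K_{\mu_m(f)}(k)|\le\mathbb E\,\delta(Y_m,Y)+\varepsilon_m\to0.$$
Since $A(f)=1$, the inner inequalities in (b) follow from (a).

**Step 6: The constants.** We have $U_d<1/2$, because $\Gamma<1$ on $(1,2)$. The identity $d!\,\omega_d\omega_{d-1}=2(2\pi)^{d-1}$ gives
$$(\pi L_d)^d=\Big(\frac d{d+1}\Big)^d\,\frac{\pi\,\omega_{d-1}}{\omega_d}.$$
The ratio $\omega_d/\omega_{d-1}=\int_{-1}^1(1-t^2)^{(d-1)/2}dt$ is decreasing, has order $d^{-1/2}$, and equals $16/15<\pi/e$ for $d=5$. So $L_d>1/\pi$ for $d\ge5$, and $L_d\to1/\pi$. Together with the tabulated values, this shows that $L_d>0.3$ and $U_d/L_d<\pi/2$ for all $d\ge2$. ∎

### A.5 Proof of Theorem 5.2

Apply (10) with $h=g$ and $\Omega=[-r,r]^d$. For $Y\sim g$, we get
$$Q^+\le2r\,\Gamma(1+1/d)\ \mathbb E\big[(\mathrm{vol}\,B_Y)^{-1/d}\big].$$
Let $u$ be a uniformly random unit vector, and let $\gamma_d=\mathbb E|u_1|$. Polar coordinates and Jensen's inequality give
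$$\mathrm{vol}\,B_y=\omega_d\,\mathbb E\|u\|_y^{-d}\ge\omega_d\,(\mathbb E\|u\|_y)^{-d},\qquad\mathbb E\|u\|_y=\gamma_d\int\psi(\theta,\langle\theta,y\rangle)\,d\theta.$$
Let $p_\theta$ be the density of $\langle\theta,Y\rangle$. Averaging over $Y$, we obtain
$$Q^+\le2r\,\Gamma(1+1/d)\,\omega_d^{-1/d}\gamma_d\ \mathbb E_{(\theta,t)\sim\psi}\,p_\theta(t).\tag{11}$$

Now let $d\to\infty$. By Stirling's formula, $\omega_d^{-1/d}\gamma_d\to1/(\pi\sqrt e)$.

For $a$ and $b$ uniform on $[-1,1]^d$, we have $|a-b|^2/d\to2/3$ in probability, and hence $\max_i|\theta_i|\to0$ in probability. Each $a_i^2-b_i^2$ has mean zero and variance $8/45$. So
$$t=\frac{|a|^2-|b|^2}{2|a-b|}$$
converges in distribution to a centered normal variable with variance $1/15$.

Along any sequence of directions with $\max_i|\theta_i|\to0$, the central limit theorem shows that $\langle\theta,Y\rangle$ converges to a centered normal variable with variance $r^2/3$. The densities $p_\theta$ are log-concave and all have this variance, so they are uniformly bounded. Log-concave densities that converge weakly to a continuous density converge uniformly [Cule and Samworth, 2010]. Therefore
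$$\mathbb E\,p_\theta(t)\to\big(2\pi(r^2/3+1/15)\big)^{-1/2}.$$
Substituting these limits into (11) gives the claimed bound. ∎
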